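# Tight Dynamic Regret for Large-Team Online Coordination with Short-Lived Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (NeurIPS 2025) gave decentralized algorithms for multi-agent online coordination (MA-OC). They attain the ratio $1-c/e$ for submodular objectives of curvature $c$, and $1-e^{-\alpha}$ for $\alpha$-weakly DR-submodular objectives. Their dynamic regret bounds carry a factor that depends on the network. We determine how far this factor can be reduced for large teams.

Suppose that $n$ agents with $K$ actions each communicate once per round on a graph of diameter $D$, and that each objective can be queried only in its own round. For $c>0$ and for $\alpha<1$, the minimax regret at the ratios above is $\Theta\big(\sqrt{D\,nT(n+P)\log K}\big)$ in the following regime, where $P$ bounds the path length of the maximizers. The time scale $L=nT/(n+P)$ lies between $D\log(KL)$ and a small multiple of $\sqrt K$. Balls of some radius $\Omega(D)$ contain a polynomially small fraction of the agents. The query budget per agent is limited: it may be exponential in a power of $n$ for weakly DR-submodular objectives, but must be sublinear in $n$ for submodular ones.

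If each oracle stays available for $W<D$ further rounds, then on large Hamming graphs the leading term has $D-W$ in place of $D$, with matching upper and lower bounds.

## 1 Introduction

In the MA-OC problem, each agent repeatedly chooses one action, and the team is rewarded by a set function that changes over time. An agent can evaluate only the marginal gains of its own actions, and it can talk only to its neighbors. Zhang et al. [1] obtained the ratios $1-c/e$ and $1-e^{-\alpha}$ in this model. Their algorithm MA-SPL has dynamic regret $\mathcal O(\sqrt{PT/(1-\tau)})$, where $1-\tau$ is the spectral gap of the network. Their algorithm MA-MPL attains the second ratio with regret $\mathcal O(D\sqrt{PT})$. Both bounds hide polynomial factors in $n$ and $K$. Since $D<n$, these factors must be made explicit before the price of the network can be measured.

It is not evident that there is any such price in the leading term. Lower bounds for delayed and decentralized learning repeat one random linear loss for as long as the learner cannot hear about it [6, 8]. That argument fails here. Each agent sees its own coordinates at once, so repetition helps it, and modular objectives need no communication at all. This raises the first question.

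> **Q1:** *At the ratios of [1], must the network multiply the $\sqrt T$ term of the regret?*

The algorithms of [1] also query each objective only during its own round. An agent that could return to an earlier objective could evaluate it at the policies its distant teammates actually used. This raises the second question.

> **Q2:** *How does the price of the network depend on how long an oracle remains available?*

We answer both questions for large teams. Our contributions are as follows.

- We construct two families of *decoy objectives*. They show each agent a noisy preference among its actions, weakly correlated with a planted optimum. Following the current preference gains the team almost nothing. Finding the optimum quickly requires a query assembled from the preferences of many distant agents.
- We prove a regret lower bound for every graph with small balls, given enough actions and a bounded number of queries (Theorem 2). It allows unlimited computation, unlimited message length and shared randomness. When balls of radius $\Omega(D)$ are small and oracles last one round, it forces a factor $\sqrt D$.
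- We give an algorithm that uses $4K$ queries per agent and round on any connected graph (Theorem 3). Its leading term has the factor $\sqrt{D-W}$ when oracles last $W$ extra rounds. In the regime of Theorem 2, this factor is optimal on large Hamming graphs.

**Related Work.** Appendix A reviews earlier work and credits the techniques we use. Table 1 compares the bounds.

*Table 1. Exchanges and queries are counted per agent and round, and $Q=(n+P)\ln(KL)$. The first two rows hide polynomial factors in $n$ and $K$. The last row assumes the conditions of Theorem 2 at radius $r$.*

| Result | Exchanges | Queries | Oracle lifetime | Dynamic regret |
|---|---|---|---|---|
| MA-SPL [1] | 1 | $\mathcal O(K)$ | $0$ | $\mathcal O(\sqrt{PT/(1-\tau)})$ |
| MA-MPL [1] | $\mathcal O(\sqrt T)$ | $\mathcal O(KT^{3/2})$ | $0$ | $\mathcal O(D\sqrt{PT})$ |
| Theorem 3 | 1 | $4K$ | $W<D$ | $\mathcal O\big(\sqrt{(D-W)nTQ}+(WQ)^{2/3}(nT)^{1/3}\big)$ |
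| Theorem 2 | 1 | $q$ | $W\le r$ | $\Omega\big(\sqrt{(r+1-W)nTQ}\big)$ |

## 2 Problem Setup

The agents $\mathcal N=[n]$ are the vertices of a connected graph $G$ of diameter $D$. Let $B(r)$ be the largest number of vertices in a ball of radius $r$. Agent $i$ owns a set $\mathcal V_i$ of $K\ge3$ actions, and $\mathcal V$ is the disjoint union of these sets. A set is *feasible* if it contains at most one action of each agent. It is a *profile* if it contains exactly one action of each agent.

An oblivious adversary fixes $f_1,\dots,f_T:2^{\mathcal V}\to\mathbb R_+$. Write $f(a|S)=f(S\cup\{a\})-f(S)$. In round $t$, each agent $i$ does the following.

1. It plays one action. The played profile is $A_t$.
2. It adaptively makes at most $q\ge1$ queries of the form $f_s(a|S)$, with $a\in\mathcal V_i$, arbitrary $S\subseteq\mathcal V$, and $t-W\le s\le t$.
3. It sends a message of any length to each neighbor. Messages arrive before round $t+1$.

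There is no other feedback. The agents know $G$ and all parameters, and they may share randomness. We call $W$ the *oracle lifetime*. MA-SPL fits this protocol with $W=0$ and $q=2K$.

**Dynamic $\rho$-Regret.** Let $A_t^*$ be a feasible maximizer of $f_t$, and put
$$R_\rho(T)=\rho\sum_{t=1}^Tf_t(A_t^*)-\sum_{t=1}^Tf_t(A_t).$$
Fix $0\le P\le n(T-1)$. A sequence is *admissible* if its maximizers can be chosen so that $\sum_{t\ge2}|A_t^*\triangle A_{t-1}^*|\le P$. The minimax regret $\mathcal R^*$ is the infimum over algorithms of the supremum of $\mathbb E R_\rho(T)$ over admissible sequences from a given class. We abbreviate
$$L=\frac{nT}{n+P},\qquad Q=(n+P)\ln(KL),\qquad \Lambda=\ln(nKTq).$$
Up to a constant, $L$ is the average time for which an agent's optimal action stays fixed when the budget $P$ is used in full.

## 3 Preliminaries

**Notations.** For $I\subseteq\mathcal N$, let $S_I$ be the part of $S$ owned by the agents in $I$. Let $S_{-i}=S\setminus\mathcal V_i$. For a vector $w$, let $w(S)=\sum_{a\in S}w_a$. Also, $(x)_+=\max\{x,0\}$.

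**Objective Classes.** All objectives satisfy $f(\emptyset)=0$ and $0\le f(a|S)\le1$. A function is *$\alpha$-weakly DR-submodular* if $f(a|S)\ge\alpha f(a|S')$ whenever $S\subseteq S'$ and $a\notin S'$. The case $\alpha=1$ is submodularity. We study two classes, each at its ratio from [1].

- $\mathcal D_\alpha$, for $\alpha\in(0,1)$, consists of the $\alpha$-weakly DR-submodular functions. Here $\rho=1-e^{-\alpha}$.
- $\mathcal S_c$, for $c\in(0,1]$, consists of the submodular functions with $f(a|S)\ge(1-c)f(\{a\})$ for all $a\notin S$. Here $\rho=1-c/e$.

Monotone $\alpha$-weakly DR-submodular functions are closed under sums. They are also closed under truncation $f\mapsto\min\{f,b\}$, because the new marginal is $\min\{f(a|S),(b-f(S))_+\}$.

**Policy-based Continuous Extension [1].** Let $\pi\in\mathbb R_+^{\mathcal V}$ satisfy $\pi(\mathcal V_i)\le1$ for all $i$. We write $S\sim\pi$ when each agent independently chooses its action $a$ with probability $\pi_a$, and chooses nothing with the remaining probability. The extension $F(\pi)=\mathbb E_{S\sim\pi}f(S)$ is affine in each agent's coordinates. Hence $\partial_aF(\pi)=\mathbb E f(a|S_{-i})\in[0,1]$ for $a\in\mathcal V_i$.

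## 4 The Decoy Framework

### 4.1 Decoy Objectives

Fix a bias $\theta\in(0,1/2]$ and a partition $\mathcal I$ of the agents into groups. Put $\delta=\mu\theta$ and $M=C_1\ln(1/\delta)$. The constants $\mu\in(0,1/4]$ and $C_1\ge1$ depend only on the class and are chosen in Appendix B. An objective is specified by a planted profile $O$ and signs $\xi\in\{\pm1\}^{\mathcal V}$.

**Definition 1.** The pair $(O,\xi)$ is *typical* if $\big|\xi(O_I)-\theta|I|\big|\le\delta|I|$ for every $I\in\mathcal I$. A set $S$ is *safe* if both of the following hold.

- **(S1)** For each $I\in\mathcal I\cup\{\mathcal N\}$, either $|S_I|\ge M|I|$ or $|S_I\cap O|\le\delta|I|/2$.
- **(S2)** Either $|S|\ge Mn$ or $|\xi(S\setminus O)|\le\delta n$.

**Definition 2 (Decoy for $\mathcal D_\alpha$).** Let $\sigma=(1-\alpha)/2$ and $w_a=(1+\sigma\xi_a)/(1+\sigma\theta)$. Let $\varphi(x)=e^{-\alpha x}$ for $x\le\delta$, and $\varphi(x)=e^{-\alpha\delta}(1+\delta-x)_+$ otherwise. Put
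$$H(x,y)=\max\{2\delta,\varphi(x)e^{-\alpha y}\},\qquad Y(S)=\frac{|S\setminus O|-\sigma\big(\xi(S\setminus O)-\delta n\big)_+}{n},$$
$$f_{O,\xi}(S)=\frac n2-\sum_{I\in\mathcal I}\frac{|I|}4H\Big(\frac{w(S_I\cap O)}{|I|},\frac{w(S_I\setminus O)}{|I|}\Big)-\frac n4H\Big(\frac{|S\cap O|}n,Y(S)\Big).\tag{1}$$

**Remark 1.** The group terms reward positive signs. The last term takes this reward back, but only after the total sign exceeds $\delta n$. The signs of a few small groups are not enough to reach that threshold.

**Definition 3 (Decoy for $\mathcal S_c$).** Fix a smooth $\lambda:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and not identically zero. Put $\psi(s)=\int_0^se^{z-s}\lambda(z)\,dz$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Describe a set $S$ by
$$(x,u,y,U)=\tfrac1n\big(|S\cap O|,\ \xi(S\cap O),\ |S\setminus O|,\ \xi(S\setminus O)\big).$$
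Let $\varphi(x)=e^{-x}$ for $x\le2\delta$, and $\varphi(x)=e^{-2\delta}(1+2\delta-x)$ otherwise. For a small absolute constant $\sigma\in(0,1]$, put
$$\begin{aligned}
\omega_0&=\theta\psi(x+y)-\lambda(x+y)(u+U),\\
\omega_1&=(1-x)\big(\theta\psi(y)-\lambda(y)U\big)-\lambda(y)(u-\theta x),\\
\omega&=\omega_1+\chi(x/\delta)\,\chi(U/\delta)\,(\omega_0-\omega_1),\\
\Psi&=\varphi(x)e^{-y}+\sigma\omega,
\end{aligned}$$
$$f_{O,\xi}(S)=cn\big(1-\max\{2\delta,\Psi\}\big)+(1-c)|S|.\tag{2}$$

**Remark 2.** Here the signs affect sets of intermediate size. Since $\lambda(1)=0$, all profiles disjoint from $O$ have the same value.

### 4.2 Properties of Decoy Objectives

**Theorem 1 (Proof in Appendix B).** *For either class there are reference functions $\tilde f_\xi$, not depending on $O$, such that the following hold for every typical pair $(O,\xi)$.*

**1)** *The function $f_{O,\xi}$ belongs to the class, and $O$ is a feasible maximizer.*

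**2)** *Every feasible $S$ with $|S\cap O|\le\delta n$ satisfies $f_{O,\xi}(S)\le\rho f_{O,\xi}(O)-\delta n$.*

**3)** *Every safe $S$ satisfies $f_{O,\xi}(S)=\tilde f_\xi(S)$.*

*Moreover, for all $\xi$:*

**4)** *For $\mathcal D_\alpha$, the marginal $\tilde f_\xi(a|S)$ depends on $\xi$ only through the signs of the group that owns $a$. For $\mathcal S_c$, it depends on $\xi$ only through $\xi_a$ and $\xi(S)$.*

**Remark 3.** Part 4) explains the two query budgets below. In the first family, safe queries reveal nothing about the signs of other groups. In the second, each safe query reveals $\mathcal O(\log(nK))$ bits about them.

## 5 Minimax Dynamic Regret

### 5.1 Lower Bound

**Assumption 1 (Small balls at radius $r$).** For $\mathcal D_\alpha$, we have $B(r)K^2\Lambda\le n$. For $\mathcal S_c$, we have $(r+1)\,q\,B(r)K^2\Lambda\le n$.

**Theorem 2 (Proof in Appendix C).** *For either class there is a constant $C$, depending only on $\alpha$ or $c$, with the following property. Suppose that Assumption 1 holds at an integer radius $r\ge W$, and put $\Delta=r+1-W$. If $K\ge CL^2$ and $\Delta Q\le nT$, then*
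$$\mathcal R^*\ge C^{-1}\sqrt{\Delta\,nTQ}.$$

**Remark 4.** For $\mathcal D_\alpha$, the budget $q$ enters only through its logarithm. For example, if $B(r)\le\sqrt n$ and $K\le n^{1/8}$, Assumption 1 holds whenever $nKTq\le\exp(n^{1/4})$.

### 5.2 A Matching Algorithm

Let $0\le W<D$, $\Delta=D-W$ and $0<\eta\le1/(4D)$. Each agent commits to its policy $\Delta$ rounds before using it. It first estimates the surrogate gradient of [1] at an older policy that everyone knows. It corrects this estimate $W$ rounds later, once the policy actually used has reached it.

The algorithm maintains joint policies $\bar\pi_t$, which are uniform for $t\le1$. Put
$$\pi_t=\bar\pi_{t-\Delta+1},\qquad \zeta=2\eta W,\qquad v_t=e^{-\zeta}\pi_{t-W}.$$
For $\mathcal D_\alpha$, let $\ell_t=0$. For $\mathcal S_c$, let $\alpha=1$ and $\ell_{t,a}=f_t(a|\mathcal V\setminus\{a\})/e$. Let $Z=\int_0^1e^{\alpha(z-1)}dz$. Each $z$ below is drawn afresh with density $e^{\alpha(z-1)}/Z$ on $[0,1]$.

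> **Algorithm 1: Commit and Correct** (agent $i$, round $t$, all $a\in\mathcal V_i$)
>
> 1. Play an action drawn from the agent's coordinates of $\pi_t$.
> 2. Draw $z$ and $S'\sim zv_t$. Set $\hat h_a=Zf_t(a|S'_{-i})+\ell_{t,a}$.
> 3. Let $s=t-W$. If $s<1$, set $\hat d_a=0$. Otherwise draw $z$ and $S\sim z\pi_s$, and form a new set $S'$ by keeping each $b\in S$ independently with probability $v_{s,b}/\pi_{s,b}$. Set $\hat d_a=Z\min\{0,\ f_s(a|S_{-i})-f_s(a|S'_{-i})\}$.
> 4. Set $\hat p_{t,a}=\hat h_a+\hat d_a$ and $\bar\pi_{t+1,a}=\max\{\eta/K,\ \bar\pi_{t,a}e^{\eta\hat p_{t,a}}/N\}$, where $N$ makes the agent's coordinates sum to one.
> 5. Send the new coordinates to all neighbors, and forward those received.

**Theorem 3 (Proof in Appendix D).** *For either class, every connected graph and every $0\le W<D$, Algorithm 1 makes at most $4K$ queries per agent and round. With a suitable $\eta$, on every admissible sequence,*
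$$\mathbb E R_\rho(T)=\mathcal O\Big(\sqrt{(D-W)\,nTQ}+(WQ)^{2/3}(nT)^{1/3}\Big),$$
*where the hidden constant is absolute.*

**Remark 5.** For $W=0$ the correction vanishes, and the algorithm is a routine combination of [1] with delayed exponential weights. For $W>0$ the minimum in Step 3 is the new ingredient. It creates slack that pays for the lateness of the correction, so no smoothness constant enters the bound.

Theorems 2 and 3 together give the following.

**Corollary 1.** *Let $q\ge4K$, $K\ge CL^2$ and $DQ\le nT$.*

**1)** *If $W=0$ and Assumption 1 holds at a radius $r$ with $r+1=\Omega(D)$, then $\mathcal R^*=\Theta(\sqrt{D\,nTQ})$.*

**2)** *If Assumption 1 holds at $r=D-1$, then $\mathcal R^*=\Theta(\sqrt{(D-W)\,nTQ})$ for every $0\le W<D$ with $W^4Q\le(D-W)^3nT$.*

**Remark 6.** The following graphs satisfy the ball conditions once they are large enough.

- *Bounded-degree expanders, for part 1).* If the degree is at most $d$, then $B(r)\le(d+1)^r$. So $B(r)\le\sqrt n$ for some $r=\Omega(\log n)=\Omega(D)$.
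- *Subdivided cliques, for part 1).* Replace each edge of a $k$-clique by a path of length $l\ge2$. Then $D\le2l$, and $n/B(r)\ge(k-1)/4$ for $r<l/2$. So a team of size polynomial in $D,K,T,q$ suffices.
- *Hamming graphs on $[k]^D$, for part 2).* Here $B(D-1)\le Dn/k$. For fixed $D,K,T,q$, Assumption 1 holds for all large $k$.

## 6 Conclusion

For large teams with many actions, small balls, bounded query budgets and one-round oracles, the network factor in MA-OC can be lowered to $\sqrt D$ and no further. This holds at both ratios $1-c/e$ and $1-e^{-\alpha}$, although every agent observes its own marginals without delay. The cost arises because an oracle expires before the information needed to query it well has arrived. On large Hamming graphs, each extra round of oracle lifetime cancels one hop of the diameter in the leading term. Appendix E lists the cases that remain open.

## Appendix A: Literature Review

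**Multi-Agent Online Submodular Maximization.** The ratio for MA-OC rose from $1/(1+c)$ in [3] to $(1-e^{-c})/c$ in [2], and then to $1-c/e$ in [1]. Xu and Tzoumas [4] treat multi-hop communication as delayed bandit feedback. At ratio $1/(1+c)$, their upper bound grows with the square root of the delay. Fu et al. [5] give centralized online algorithms for weakly submodular objectives over matroids. We know of no earlier lower bound for MA-OC in which the network multiplies the $\sqrt T$ term.

**Decentralized Online Learning.** When the objective is a sum of private losses, Wan et al. [6] show that a factor $(1-\tau)^{-1/4}$ is necessary and nearly sufficient. The upper bound is transferred to continuous submodular rewards in [7]. In that model, part of a learner's own gradient is held by distant nodes. The feedback in MA-OC is closer to the coordinate model of [14].

**Hard Instances.** Hiding a planted optimum from value queries goes back to Nemhauser and Wolsey [9]. The cutoff in Definition 3 follows the idea of Vondrák's smoothing [10]. Adding a modular term to control curvature follows [11]. Letting the planted marginals jump beyond a threshold is in the spirit of [12]. Slightly biased coins repeated in blocks are standard in delayed learning [6, 8]. Tajdini et al. [13] prove statistical lower bounds for submodular bandits against a greedy benchmark. What we add is a signal that is visible locally, cannot be exploited in play, and can be decoded quickly only by pooling distant observations.

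**Algorithmic Tools.** The surrogate gradient and its curvature term come from [1], which builds on [11, 15]. Projected exponential weights come from [16]. Standing in for delayed gradients with guesses appears in [17].

## Appendix B: Proof of Theorem 1

Throughout, $\delta\le1/8$, and we write $f=f_{O,\xi}$.

### B.1 The Class $\mathcal D_\alpha$

Take $\mu=\alpha e^{-\alpha}\sigma/48$ and $C_1=4/\alpha$. Note that $w_a\in[1/3,3/2]$.

**1)** Each nonconstant term of (1) is a positive multiple of $-H(X(S),Y'(S))$. Here $X$ is a nonnegative modular function of $S\cap O$, and $Y'$ is a normalized monotone $\alpha$-weakly DR-submodular function of $S\setminus O$. For the last term this holds because the marginals of $nY$ outside $O$ lie in $[1-\sigma,1+\sigma]$, and $(1-\sigma)/(1+\sigma)\ge\alpha$.

By closure under sums and truncation, it suffices to check $-\varphi(X)e^{-\alpha Y'}$. Its marginal at $a\notin S$ is
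$$e^{-\alpha Y'(S)}\int_0^{X(\{a\})}|\varphi'(X(S)+t)|\,dt\qquad\text{if }a\in O,$$
$$\varphi(X(S))\,e^{-\alpha Y'(S)}\big(1-e^{-\alpha Y'(a|S)}\big)\qquad\text{if }a\notin O.$$
Both are nonnegative. The factors $\varphi(X(S))$ and $e^{-\alpha Y'(S)}$ do not increase with $S$. The required inequality follows in the first case from $|\varphi'(x)|\ge\alpha|\varphi'(x')|$ for $x\le x'$. In the second case it follows from $1-e^{-\alpha t}\ge\alpha(1-e^{-t})$ for $t\ge0$.

We have $f(\emptyset)=0$. Since $H$ is 1-Lipschitz in each argument, all marginals of $f$ are at most $3/4$. Typicality gives $w(O_I)\ge(1-\delta)|I|$. So at $S=O$, every occurrence of $H$ takes its least possible value $2\delta$. Hence $O$ is a maximizer and $f(O)=\frac n2(1-2\delta)$.

**2)** First suppose that $S$ is feasible and disjoint from $O$. Put $U=\xi(S)/n\in[-1,1]$. Then
$$\frac{w(S)}n\le\frac{1+\sigma U}{1+\sigma\theta}\le1+\sigma U-\frac{\sigma\theta}3,\qquad Y(S)\le1-\sigma U+\delta.$$
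Use $H(0,y)\ge e^{-\alpha y}$, and apply Jensen's inequality across all terms of (1). The two occurrences of $\sigma U$ cancel, giving
$$f(S)\le\frac n2\Big(1-e^{-\alpha(1-\sigma\theta/6+\delta)}\Big)\le\frac n2\Big(\rho-\frac{\alpha e^{-\alpha}\sigma\theta}6+\delta\Big)=\frac{\rho n}2-\frac72\delta n.$$
Adding at most $\delta n$ planted actions adds at most $\delta n$ to the value. Since $\rho f(O)\ge\rho n/2-\delta n$, the claim follows.

**3) and 4)** Define
$$\tilde f_\xi(S)=\frac n2-\sum_{I\in\mathcal I}\frac{|I|}4\max\{2\delta,e^{-\alpha w(S_I)/|I|}\}-\frac n4\max\{2\delta,e^{-\alpha|S|/n}\}.$$
We compare this with (1) term by term on a safe set, using $I=\mathcal N$ for the last term.

If $|S_I|\ge M|I|$, the second argument of $H$ is at least $(M-1)/3\ge\ln(1/\delta)/\alpha$. Both maxima then equal $2\delta$.

Otherwise (S1) makes the first argument at most $\delta$, so $H(x,y)=\max\{2\delta,e^{-\alpha(x+y)}\}$. In the last term, (S2) also gives $Y(S)=|S\setminus O|/n$. The terms again agree.

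Part 4) is immediate from the formula for $\tilde f_\xi$. ∎

### B.2 The Class $\mathcal S_c$

Take $\mu=c\sigma\psi(1)/4$. All $\mathcal O(\cdot)$ constants in this subsection are absolute. In particular, they do not depend on $\sigma$, $\delta$ or $\theta$.

**1)** Let $x^\pm$ and $y^\pm$ count the planted and unplanted elements of $S$ with each sign, divided by $n$. Thus
$$x=x^++x^-,\quad u=x^+-x^-,\quad y=y^++y^-,\quad U=y^+-y^-.$$
Regard $\Psi$ as a function on the box $0\le x^\pm\le|\{o\in O:\xi_o=\pm1\}|/n$, $y^\pm\ge0$. It is $C^1$, and it is smooth off the hyperplane $x=2\delta$. We show that in the coordinates $x^\pm,y^\pm$, all its first partial derivatives are nonpositive and all its second partial derivatives are nonnegative.

The function $\lambda$ vanishes beyond $1$, and $\psi'=\lambda-\psi$. Also $|u|\le x\le1$ and $|U|\le y$. Therefore $\omega_0$, $\omega_1$ and their derivatives of order at most two are $\mathcal O(e^{-y})$.

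*Case $x<2\delta$.* At the point $(x,u,y,U)=(0,0,y,0)$, both $\omega_0$ and $\omega_1$ have value $\theta\psi(y)$ and gradient
$$\big(\theta\psi'(y),\ -\lambda(y),\ \theta\psi'(y),\ -\lambda(y)\big).$$
On the support of the cutoff we have $x,|u|,|U|\le2\delta$. There, Taylor's theorem gives
$$\omega_0-\omega_1=\mathcal O(\delta^2e^{-y}),\qquad\nabla(\omega_0-\omega_1)=\mathcal O(\delta e^{-y}).$$
The $j$-th derivatives of the cutoff are $\mathcal O(\delta^{-j})$. So all first and second derivatives of $\omega$ are $\mathcal O(e^{-y})$.

The main term is $e^{-x-y}$. In the coordinates $x^\pm,y^\pm$, its first partials all equal $-e^{-x-y}$ and its second partials all equal $e^{-x-y}$. It therefore determines the signs once $\sigma$ is small enough.

*Case $x>2\delta$.* Now $\omega=\omega_1$, and $\Psi$ is affine in $(x^+,x^-)$. Second derivatives within these two coordinates vanish.

Consider a derivative that involves exactly one of $x^\pm$. For the main term it has the required sign and magnitude $e^{-2\delta-y}$. For $\omega_1$ it is $\mathcal O(e^{-y})$.

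Consider a derivative that involves only $y^\pm$. For the main term it has the required sign and magnitude $\varphi(x)e^{-y}$. For $\omega_1$ it is $\mathcal O\big((1-x+|u-\theta x|)e^{-y}\big)$. On the box, $|u-\xi(O)/n|\le1-x$. Typicality gives $|\xi(O)/n-\theta|\le\delta$. Hence
$$1-x+|u-\theta x|\le3(1-x)+\delta\le6\varphi(x).$$
A small absolute $\sigma$ again suffices.

It follows that $n(1-\Psi)$ is a monotone submodular set function, and so is its truncation in (2). At the origin, $\Psi=1$ and all four first partials equal $-1$. So the truncation is normalized and has marginals in $[0,1]$. The marginals of $f$ then lie in $[1-c,1]$, which gives $f\in\mathcal S_c$.

At $S=O$ we have $\omega=0$ and $\Psi=\varphi(1)\le2\delta$. Thus $O$ maximizes both summands of (2) among feasible sets, and $f(O)=n(1-2c\delta)$.

**2)** Delete $S\cap O$, which loses at most $\delta n$. Then complete the set to a profile disjoint from $O$, which loses nothing. This profile has $x=u=0$ and $y=1$, so $\Psi=e^{-1}+\sigma\theta\psi(1)$ whatever its signs are. Therefore
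$$f(S)\le\rho n-4\delta n+\delta n\le\rho f(O)-\delta n.$$

**3) and 4)** Define $\tilde f_\xi$ by (2) with $\Psi$ replaced by $\tilde\Psi=e^{-x-y}+\sigma\omega_0$. This depends only on $|S|$ and $\xi(S)$, which proves 4).

A safe set with $|S|<Mn$ has $x,|U|\le\delta$, so $\Psi=\tilde\Psi$. If $|S|\ge Mn$, then $y\ge M-1$. Both $\Psi$ and $\tilde\Psi$ are $\mathcal O(e^{-y})$, so both are at most $2\delta$ when $C_1$ is large enough. This proves 3). ∎

## Appendix C: Proof of Theorem 2

**Parameters.** Put
$$k=1+\Big\lfloor\frac P{2n}\Big\rfloor,\qquad m=\Big\lfloor\frac T{k\Delta}\Big\rfloor,\qquad\theta^2=\frac{\ln K}{8m}.$$
We have $L\le T/k\le3L$. The condition $\Delta Q\le nT$ means $L\ge\Delta\ln(KL)$. Hence $km\Delta\ge T/2$ and $\frac12\ln K\le m\le3L/\Delta$. Using $K\ge L$, we obtain
$$\frac{\Delta Q}{48nT}\le\frac{\Delta\ln K}{24L}\le\theta^2\le\frac14.\tag{3}$$
Thus $M\delta^{-3}=\mathcal O(\theta^{-7/2})=\mathcal O(L^{7/4})$, with constants depending only on the class. Since $K\ge CL^2$, a large enough $C$ ensures
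$$M\delta^{-3}\le10^{-5}K^{7/8}.\tag{4}$$
Let $n_0=\lceil100\Lambda/\delta^2\rceil$. Assumption 1 and (4) give $n\ge K^2\Lambda\ge n_0$. Fix any partition $\mathcal I$ into groups of sizes between $n_0$ and $2n_0$.

**The Random Sequence.** Use $k$ epochs, each made of $m$ blocks of $\Delta$ rounds. Any remaining rounds carry the zero function.

Each epoch has an independent, uniformly random profile $O=\{o_1,\dots,o_n\}$. Each block has its own sign vector $\xi$. Given the profiles, all signs are independent, with mean $\theta$ on the current $O$ and mean $0$ elsewhere. Every round of the block uses $f_{O,\xi}$. If some block is not typical, use the zero function in all rounds instead.

By Theorem 1, the sequence has maximizers with path length at most $2n(k-1)\le P$. So it is admissible. By Hoeffding's inequality, a given group violates typicality in a given block with probability at most $2e^{-\delta^2n_0/2}\le e^{-5\Lambda}$.

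**The Reference Run.** Fix an algorithm and its random bits. In the *reference run*, each query to a block is answered with that block's $\tilde f_\xi$. The algorithm is extended arbitrarily, within the protocol, to answers that no valid objective could produce. This run is a function of the signs alone.

A query $(a,S)$ *examines* the sets $S$ and $S\cup\{a\}$. We index examined sets by round, agent, query number and block, and use the empty set when there is no such query.

**Lemma 1.** *Fix an epoch and a set $I$ of at least $n_0$ agents. If $S$ is any function of the signs of all blocks, then*
$$\Pr\big[\,|S_I|<M|I|\ \text{ and }\ |S_I\cap O|>\delta|I|/2\,\big]\le e^{-5\Lambda}.$$

*Proof.* Call agent $i$ *light* if $|S\cap\mathcal V_i|\le4M/\delta$. If $|S_I|<M|I|$, at most $\delta|I|/4$ agents of $I$ are not light. So the event requires a set $J\subseteq I$ of $j=\lceil\delta|I|/4\rceil$ light agents with $o_i\in S$ for all $i\in J$.

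Fix $J$. Consider the modified law in which the signs of $o_i$, for $i\in J$, are unbiased in this epoch. Under that law, these $o_i$ are independent of $S$. So the requirement on $J$ has probability at most $(4M/(\delta K))^j$.

The likelihood ratio of the true law to the modified one is a product of $mj$ factors $1+\theta\xi_{o_i}$. Its second moment under the modified law is $(1+\theta^2)^{mj}\le K^{j/8}$. By Cauchy–Schwarz, a union bound over $J$, and (4), the probability in the lemma is at most
$$\Big(\frac{4e}\delta\Big)^j\Big(\frac{4M}{\delta K^{7/8}}\Big)^{j/2}\le2^{-j}\le e^{-5\Lambda}.\qquad∎$$

**Lemma 2.** *In the reference run, each examined set violates (S2) for the queried block with probability at most $e^{-5\Lambda}$.*

*Proof.* Let the block have signs $\xi$ and first round $t_0$. It can be queried only from round $t_0$ to round $t_0+\Delta-1+W=t_0+r$. Information travels one edge per round. So a set $S$ examined by agent $i$ depends on $\xi$ only through answers about this block that were received within distance $r$ of $i$. Condition on all planted profiles and on the signs of all other blocks.

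*The class $\mathcal D_\alpha$.* By part 4) of Theorem 1, $S$ is determined by the signs of the groups that meet this ball. By Assumption 1 and (4), these groups own at most
$$2n_0KB(r)\le\frac{202\,n}{K\delta^2}\le\frac{\delta n}2$$
actions. Condition on their signs too. Now $S$ is fixed, and its remaining unplanted signs are independent and unbiased. If $|S|<Mn$, Hoeffding's inequality bounds the probability of violating (S2) by $2e^{-\delta^2n/(8M)}$.

*The class $\mathcal S_c$.* At most $(r+1)qB(r)\le n/(K^2\Lambda)$ queries to this block lie in the causal past of $S$. List them in time order. Each of them, and $S$ itself, is determined by the earlier answers on the list. By part 4) of Theorem 1, a given query has at most $6nK\le e^{2\Lambda}$ possible answers.

Hence $S$ belongs to a fixed family of at most $e^{2n/K^2}$ sets. Hoeffding's inequality and a union bound over this family bound the probability of violating (S2) by $2e^{2n/K^2-\delta^2n/(2M)}$.

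Both bounds are at most $e^{-5\Lambda}$, because $\delta^2/M\ge10^5/K$ and $n\ge K^2\Lambda$. ∎

**Completing the Proof.** Call the outcome *good* if all blocks are typical and the reference run has the following two properties:

- every examined set is safe for the queried block;
- every profile played during an epoch contains at most $\delta n$ actions of that epoch's $O$.

Typicality, Lemma 1 and Lemma 2 each account for at most $e^{3\Lambda}$ bad events. Each has probability at most $e^{-5\Lambda}$. So the outcome is good with probability at least $1-3e^{-2\Lambda}\ge1-1/K$.

On a good outcome, part 3) of Theorem 1 and induction over the queries show that the real run equals the reference run. By part 2), each of the $km\Delta\ge T/2$ rounds in the epochs contributes regret at least $\delta n$. The remaining rounds contribute zero. On any outcome, the total regret is at least $-nT$. Using (3) and (4),
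$$\mathbb E R_\rho(T)\ge\Big(1-\frac1K\Big)\frac{\delta nT}2-\frac{nT}K\ge\frac{\delta nT}4\ge\frac\mu{28}\sqrt{\Delta\,nTQ}.$$
This holds for every choice of the algorithm's random bits. By averaging, some fixed admissible sequence forces the same expected regret. ∎

## Appendix D: Proof of Theorem 3

**The Algorithm Is Well Defined.** Coordinates computed in round $s$ reach every agent before round $s+D$. So in round $t$, every agent knows $\bar\pi_{t-D+1}=\pi_{t-W}$ and all earlier policies. This is what Steps 2 and 3 need. Each of these steps makes at most $2K$ queries.

We have $\hat h_a\in[0,1]$ and $\hat d_a\in[-1,0]$. Hence the normalizer in Step 4 lies in $[e^{-\eta},e^\eta]$, and
$$e^{-2\eta}\bar\pi_t\le\bar\pi_{t+1}\le e^{2\eta}\bar\pi_t.\tag{5}$$
In particular, $v_t\le\pi_t$ and $\|\pi_t-v_t\|_1\le\zeta n$.

**One Round.** Drop the index $t$. Let $g(\pi)=\int_0^1e^{\alpha(z-1)}\nabla F(z\pi)\,dz$. Draw $z$ and $S'\subseteq S$ as in Step 3, so that $S\sim z\pi$ and $S'\sim zv$. For $a\in\mathcal V_i$, put
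$$\underline g_a=Z\,\mathbb E\min\{f(a|S_{-i}),f(a|S'_{-i})\}.$$
Define
$$h=g(v)+\ell,\qquad d=\underline g-g(v)\le0,\qquad\varepsilon=\langle\pi,g(\pi)-\underline g\rangle\ge0.$$

**Lemma 3.** *For every profile $O$,*
$$\rho f(O)-F(\pi)\le\langle\mathbf 1_O-\pi,h+d\rangle-\varepsilon,\qquad\langle\pi,|d|\rangle\le\varepsilon+2\zeta n.$$

*Proof.* Integration by parts gives
$$\Gamma(\pi):=\langle\pi,g(\pi)\rangle=F(\pi)-\alpha\int_0^1e^{\alpha(z-1)}F(z\pi)\,dz.\tag{6}$$
Add the elements of $O\setminus S$ to $S$ one at a time. Both $S_{-i}$ and $S'_{-i}$ are subsets of $S$. So weak DR-submodularity and monotonicity give
$$\sum_i\min\{f(o_i|S_{-i}),f(o_i|S'_{-i})\}\ge\alpha\big(f(O)-f(S)\big).$$
Taking expectations and using (6),
$$(1-e^{-\alpha})f(O)-F(\pi)\le\langle\mathbf 1_O,\underline g\rangle-\Gamma(\pi)=\langle\mathbf 1_O-\pi,\underline g\rangle-\varepsilon.\tag{7}$$
This is the first claim for $\mathcal D_\alpha$.

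For $\mathcal S_c$, submodularity gives $\underline g=g(\pi)$ and $\varepsilon=0$. Apply (7) to the monotone submodular function $S\mapsto f(S)-e\,\ell(S)$. Then add $e\langle\mathbf 1_O-\pi,\ell\rangle$ to both sides. The result is
$$(1-1/e)f(O)+\ell(O)-F(\pi)\le\langle\mathbf 1_O-\pi,g(\pi)+\ell\rangle.$$
The first claim follows because $\ell(O)\ge(1-c)f(O)/e$.

For the second claim, write $\langle\pi,|d|\rangle=\varepsilon+\langle\pi,g(v)\rangle-\Gamma(\pi)$. Since $0\le g\le1$, we have $\langle\pi,g(v)\rangle\le\Gamma(v)+\zeta n$. Since $F$ is monotone and 1-Lipschitz in $\|\cdot\|_1$, equation (6) gives $\Gamma(v)\le\Gamma(\pi)+\zeta n$. ∎

**Shifting the Corrections.** Complete each $A_t^*$ to a profile by giving idle agents a fixed default action. Let $\mathbf o_t$ be the indicator vector of this profile. The completed profiles are still maximizers, and the agents switch actions at most $P$ times in total.

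Set $d_s=0$ for $s\le0$. We compare $\sum_t\langle\mathbf o_t-\pi_t,d_t\rangle$ with $\sum_t\langle\mathbf o_t-\pi_t,d_{t-W}\rangle$. Their difference is
$$\sum_{t\le T-W}\langle\mathbf o_t-\mathbf o_{t+W},d_t\rangle+\sum_{t\le T-W}\langle\pi_{t+W}-\pi_t,d_t\rangle+\sum_{t>T-W}\langle\mathbf o_t-\pi_t,d_t\rangle.$$
The entries of $d_t$ lie in $[-1,0]$. So the first sum is at most $WP$, and the third is at most $Wn$.

By (5) and $\zeta\le1/2$, we have $|\pi_{t+W}-\pi_t|\le2\zeta\pi_t$. By Lemma 3, each term of the second sum is therefore at most
$$2\zeta(\varepsilon_t+2\zeta n)\le\varepsilon_t+4\zeta^2n.$$
The terms $\varepsilon_t$ cancel against those in the first inequality of Lemma 3.

Given the history before round $t$, the policy $\pi_t$ is fixed, $f_t(A_t)$ has mean $F_t(\pi_t)$, and $\hat p_t$ has mean $h_t+d_{t-W}$. Hence
$$\mathbb E R_\rho(T)\le\mathbb E\sum_t\langle\mathbf o_t-\pi_t,\hat p_t\rangle+W(n+P)+4\zeta^2nT.\tag{8}$$

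**The Linear Regret.** Restrict to one agent and to an interval on which its comparator $\mathbf o$ is constant. Put $\mathbf u=(1-\eta)\mathbf o+(\eta/K)\mathbf 1$. Step 4 is an exponential-weights step followed by relative-entropy projection onto the distributions with all entries at least $\eta/K$. This set contains $\mathbf u$. The Pythagorean inequality for this projection and Hoeffding's lemma give
$$\eta\langle\mathbf u-\bar\pi_t,\hat p_t\rangle\le\mathrm{KL}(\mathbf u\|\bar\pi_t)-\mathrm{KL}(\mathbf u\|\bar\pi_{t+1})+\eta^2/2.$$
Each divergence is at most $\ln(K/\eta)$, and $\langle\mathbf o-\mathbf u,\hat p_t\rangle\le2\eta$. Summing over the at most $n+P$ intervals of all agents,
$$\sum_t\langle\mathbf o_t-\bar\pi_t,\hat p_t\rangle\le\frac{(n+P)\ln(K/\eta)}\eta+3\eta nT.$$
By (5), $\|\bar\pi_t-\pi_t\|_1\le4\eta(\Delta-1)n$. Substituting into (8),
$$\mathbb E R_\rho(T)\le(n+P)\Big(\frac{\ln(K/\eta)}\eta+W\Big)+4\eta\Delta nT+16\eta^2W^2nT.\tag{9}$$

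**Choosing the Step Size.** If $\max\{\Delta,W\}\,Q\ge nT$, the theorem follows from $R_\rho(T)\le nT$. Otherwise take
$$\eta=\frac18\min\Big\{\Big(\frac Q{\Delta nT}\Big)^{1/2},\ \Big(\frac Q{W^2nT}\Big)^{1/3}\Big\},$$
omitting the second entry when $W=0$. Then $\eta\Delta\le1/8$ and $\eta W\le1/8$, so $\eta\le1/(4D)$. Also $\eta\ge1/(8L)$, so $(n+P)\ln(K/\eta)\le4Q$. Finally, $W(n+P)\le WQ\le(WQ)^{2/3}(nT)^{1/3}$. Substituting into (9) proves the theorem. ∎

## Appendix E: Limitations

Theorem 2 concerns large teams with many actions. It says nothing about the limit $T\to\infty$ with $n$, $K$ and $P$ fixed. It assumes one exchange per round, so it covers MA-SPL but not MA-MPL. On paths and cycles, balls of radius $\Omega(D)$ are large, and our upper and lower bounds do not match.

For submodular objectives, we do not know whether the factor $\sqrt D$ survives an arbitrary polynomial number of queries per agent. We also do not know whether the second term of Theorem 3 is necessary. Algorithm 1 needs to know $P$ and, for $\mathcal D_\alpha$, the value of $\alpha$. The $(\gamma,\beta)$-weakly submodular class of [1] is not treated.
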